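# Approximate Pure Nash Equilibria in Resource Graph Games with Small Players

Claude

*Autonomous unpublished manuscript*

## Abstract

Harks, Klimm and Matuschke showed that weighted resource graph games with symmetric affine costs have pure Nash equilibria, and that no continuous cost function can be added to this class. This paper determines what can be added when approximate equilibria suffice and the players are arbitrarily small. Cost functions are continuous and positive, sets of cost functions are closed under composition, and loads are bounded. The strategy sets and the number of resources are unrestricted.

1. Consider a set that contains the affine functions with symmetric nonnegative matrices. As the players' weights vanish, it guarantees equilibria with factor $\alpha+o(1)$ if and only if each of its functions is within a factor $\alpha$ of a gradient.
2. For $\alpha=1$ and continuously differentiable costs, the same equivalence holds under a weaker assumption: the quadratic forms of the Jacobians take both signs.
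3. For nonnegative affine costs whose asymmetry in each row is at most $\gamma$ times the diagonal entry, the best guarantee is exactly $1+\gamma$, for large and for vanishing weights alike.
4. For players of weight $\delta$, our counterexamples have $2^{O(1/\delta)}$ resources. The order of this exponent is optimal.

## 1 Introduction

In traffic and communication systems, a single participant usually has almost no influence on the costs of the others. Such systems are often modelled with a continuum of players, where continuity of the costs already gives an equilibrium. The actual participants are indivisible, however. It is therefore natural to ask whether a system of very small players must have a pure strategy profile that is nearly stable.

We study this question for the *resource graph games* of Jiang et al. [13]. Every player $i$ has a weight $w_i$ and picks a set $S_i$ of resources from a given family. The choices induce the load vector $x=\sum_i w_i\mathbf 1_{S_i}$, and player $i$ pays
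$$\pi_i=w_i\sum_{r\in S_i}c_r(x).$$
The cost $c_r$ of a resource may depend on the loads of other resources.

Harks, Klimm and Matuschke [11] determine when exact pure Nash equilibria are guaranteed. A set of continuous cost functions that is closed under disjoint unions of resource sets has this property in just two cases. Either all its functions have the form $Ax+b$ with $A$ symmetric, or all are separable exponentials with a common exponent. Interaction between resources must thus be both linear and symmetric. Each of the following examples violates one of the two requirements.

**Example 1** (Nonlinear interaction). The function $c(x)=(1+x_2^2,\ 1+2x_1x_2)$ is the gradient of $x_1+x_2+x_1x_2^2$. Its Jacobian is symmetric, as in the two-way traffic model of Dafermos [6].

**Example 2** (Right of way). The function $c(x)=(1+x_1+\gamma x_2,\ 1+x_2)$ with $\gamma>0$ describes a junction at which the first road yields to the second.

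One might expect both violations to become harmless when the players are small. The first one does. The second, combined with symmetric affine costs elsewhere in the system, causes an instability that does not shrink with the players.

### 1.1 Our results

All cost functions in this paper are continuous and positive. Informally, a set $\mathcal C$ of cost functions is *asymptotically $\alpha$-consistent* if the following holds for every $c\in\mathcal C$: games with bounded loads on any number of copies of $c$ have $(\alpha+o(1))$-approximate pure Nash equilibria as the largest weight tends to zero. Let $\mathcal A$ be the set of functions $Ax+b$ with $A$ symmetric and nonnegative and $b$ positive.

1. Theorem 1 is our main result. A composition-closed set $\mathcal C\supseteq\mathcal A$ is asymptotically $\alpha$-consistent if and only if every $c\in\mathcal C$ admits a function $\Phi$ with
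$$c\le\nabla\Phi\le\alpha c,$$
in the integrated sense of Definition 2. For $\alpha=1$, small players thus remove the linearity requirement of [11], but not the symmetry requirement. The work lies in the lower bound. From any $c$ without such a $\Phi$, we obtain one fixed cost function, composed of copies of $c$ and a member of $\mathcal A$, that admits games with arbitrarily small players and no $\alpha$-approximate equilibrium.

2. Theorem 2 weakens the assumption $\mathcal C\supseteq\mathcal A$ for $\alpha=1$ and continuously differentiable costs. It suffices that the Jacobians occurring in $\mathcal C$ are neither all positive semidefinite nor all negative semidefinite. We do not settle whether symmetry is necessary in these two remaining cases.

3. Theorem 3 treats affine costs with nonnegative matrices satisfying $\sum_s|a_{rs}-a_{sr}|\le\gamma a_{rr}$ for all $r$. Every such game has a $(1+\gamma)$-approximate equilibrium. No smaller factor holds for this class, even for vanishing weights.

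4. Theorem 4 shows that, for a fixed cost function and a fixed load bound, counterexamples with weights at most $\delta$ need $2^{\Omega(1/\delta)}$ resources. Ours have $2^{O(1/\delta)}$.

### 1.2 Related work

Rosenthal [15] introduces the potential argument for congestion games. Harks and Klimm [10] characterize the separable costs that guarantee exact equilibria for weighted players. Gopalakrishnan et al. [7] show that potentials are necessary for exact equilibria in cost sharing games. The closest work to ours is [11]. Its counterexamples use a few copies of the cost function, and by Theorem 4 no construction of bounded size can give a lower bound for small players.

Approximate potentials are a standard tool for upper bounds, see Chen and Roughgarden [3] and Hansknecht et al. [8]. Our existence proofs in Sections 3.1 and 5 use this method. For weighted congestion games with polynomial costs of degree $d$, Caragiannis and Fanelli [2] prove that $d$-approximate equilibria exist, and Christodoulou et al. [4] give a lower bound of $\Omega(\sqrt d/\ln d)$. Harks et al. [9] find the tight factor for singleton games with linear congestion costs and an adversary. Skopalik and Vöcking [16] simulate circuits by players whose costs have geometrically graded scales. Lemma 7 also uses graded penalties, but it has to cope with groups of players that split between strategies.

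Smith [17] shows that non-atomic traffic equilibria exist without any symmetry assumption. Cominetti et al. [5] study the convergence of atomic congestion games to their non-atomic limit. Random rounding of mixed equilibria in large games is studied by Kalai [14] and by Azrieli and Shmaya [1], and the first part of Theorem 4 is this argument. Azrieli and Shmaya also construct games in which each player has vanishing influence and no approximate pure equilibrium exists. Their payoffs are designed for that purpose. Here the cost function is prescribed and the factor is determined exactly.

Thomassen [18] constructs digraphs with arbitrarily large minimum out-degree and no even cycle. In every two-colouring of such a digraph, some vertex has the same colour as all its out-neighbours. The tree in Lemma 3 is a signed variant of this idea.

## 2 Preliminaries

A *cost function* on the resources $[m]=\{1,\dots,m\}$ is a continuous map $c:\mathbb R^m_{\ge0}\to\mathbb R^m_{>0}$. For $S\subseteq[m]$, let $\mathbf 1_S$ be its indicator vector and put $c(S,x)=\sum_{r\in S}c_r(x)$. The *composition* of two cost functions is $(c\oplus c')(x,x')=(c(x),c'(x'))$. The composition of $k$ copies of $c$ is denoted by $c^k$.

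A *game* with cost function $c$ has finitely many players. Player $i$ has a weight $w_i>0$ and a nonempty family of strategies, each a nonempty set of resources. A profile $(S_i)_i$ induces the load vector $x=\sum_iw_i\mathbf 1_{S_i}$ and the private costs $\pi_i=w_i\,c(S_i,x)$. It is an *$\alpha$-approximate pure Nash equilibrium* ($\alpha$-PNE) if no player's private cost exceeds $\alpha$ times her private cost after a unilateral deviation.

A *$(\delta,U)$-game over $c$* is a game with cost function $c^k$, for some $k$, in which all weights are at most $\delta$ and all loads are at most $U$ in every profile.

**Definition 1.** Let $\alpha\ge1$. A set $\mathcal C$ of cost functions is *asymptotically $\alpha$-consistent* if for all $c\in\mathcal C$ and $U,\varepsilon>0$ there is $\delta>0$ such that every $(\delta,U)$-game over $c$ has an $(\alpha+\varepsilon)$-PNE.

**Definition 2.** Put $I_r(x,t)=\int_0^tc_r(x+s\mathbf 1_r)\,ds$. A function $\Phi:\mathbb R^m_{\ge0}\to\mathbb R$ is an *$\alpha$-potential* of $c$ if
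$$I_r(x,t)\le\Phi(x+t\mathbf 1_r)-\Phi(x)\le\alpha\, I_r(x,t)\qquad\text{for all } x\in\mathbb R^m_{\ge0},\ r\in[m],\ t\ge0.$$

For continuously differentiable $\Phi$ this says $c\le\nabla\Phi\le\alpha c$. A cost function has a $1$-potential exactly when it is a gradient.

For fixed $c$ and $U$, let
$$\omega(\delta)=\max\bigl\{c_r(x)/c_r(x') : r\in[m],\ x,x'\in[0,U]^m,\ \|x-x'\|_\infty\le\delta\bigr\}.$$
This quantity is the same for $c$ and $c^k$, and it tends to $1$ as $\delta\to0$.

Call player $i$ *$\beta$-content* in a profile with load vector $x$ if $c^k(S_i,x)\le\beta\,c^k(S,x)$ for all her strategies $S$. This notion ignores her own effect on the loads. A deviation changes each load by at most $\delta$, which gives the following.

**Lemma 1.** *In a $(\delta,U)$-game over $c$, all players are $\alpha\,\omega(\delta)$-content in every $\alpha$-PNE. A profile in which all players are $\beta$-content is a $\beta\,\omega(\delta)$-PNE.*

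## 3 Resource graph games with small players

**Theorem 1.** *Let $\alpha\ge1$, and let $\mathcal C\supseteq\mathcal A$ be a set of cost functions that is closed under composition. The following are equivalent.*

1. *$\mathcal C$ is asymptotically $\alpha$-consistent.*
2. *Every $c\in\mathcal C$ has an $\alpha$-potential.*

*Consequently, the functions with an $\alpha$-potential form the unique maximal asymptotically $\alpha$-consistent set that contains $\mathcal A$ and is closed under composition.*

The last sentence follows from the equivalence, since potentials add under composition and every member of $\mathcal A$ is a gradient.

### 3.1 Proof of Theorem 1: 2. ⇒ 1.

**Lemma 2.** *If $c$ has an $\alpha$-potential, then every $(\delta,U)$-game over $c$ has an $\alpha\,\omega(\delta)^2$-PNE.*

*Proof.* Summing over the copies gives an $\alpha$-potential $\Phi$ of $c^k$. Take a profile whose load vector minimizes $\Phi$. Fix a player $i$, let $x'$ be the load vector of the other players, and let $\pi_i(S)$ be her private cost when she plays $S$. Adding her weight to the resources of $S$ one at a time shows that
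$$\omega(\delta)^{-1}\pi_i(S)\le\Phi(x'+w_i\mathbf 1_S)-\Phi(x')\le\alpha\,\omega(\delta)\,\pi_i(S).$$
Her current strategy minimizes the middle term, and the claim follows. ∎

### 3.2 Proof of Theorem 1: 1. ⇒ 2.

We first define amplifiers and show that any amplifier yields games without approximate equilibria. We then build an amplifier from an arbitrary function without an $\alpha$-potential.

A *gadget* consists of a cost function $g$, a mass $\eta>0$, and finitely many *groups*, each with a family of strategies. A *state* $y$ specifies the fraction $y_{h,S}$ of each group $h$ on each of its strategies $S$. A strategy is *used* if its fraction is positive, and a state is *pure* if each group uses only one strategy. The cost of $S$ in state $y$ is
$$p(S,y)=g\Bigl(S,\ \eta\sum_{h,S'}y_{h,S'}\mathbf 1_{S'}\Bigr).$$
We omit $y$ when it is clear. A group is *$\beta$-content* if every strategy it uses costs at most $\beta$ times as much as its cheapest strategy.

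**Definition 3.** Let $\beta>1$. Consider a gadget whose groups are divided into $q\ge 1$ *inputs*, $q$ *outputs*, and any number of *internal* groups. Each input and each output has two strategies, labelled $0$ and $1$. The gadget is a *$\beta$-amplifier* if there is $\Gamma\ge0$ such that, for both $v\in\{0,1\}$:

- **(A1)** In every state, every input satisfies $\beta p(v)-p(1-v)\le\Gamma$.
- **(A2)** In every state in which all inputs use only $v$ and all internal groups are $\beta$-content, every output satisfies $p(1-v)-\beta p(v)>2\Gamma$.

Thus unanimous inputs give the outputs an incentive that is strong enough to drive the inputs of two further amplifiers. Nothing is promised about the outputs when the inputs are split. The next lemma uses the indivisibility of players to find unanimous inputs in every profile.

**Lemma 3.** *Suppose there is a $\beta$-amplifier with cost function $g$, mass $\eta$ and $q$ inputs, and let $1\le\alpha'<\beta$. Then there is $U$ such that, for every sufficiently large $L\in\mathbb N$, some $(\eta/L,U)$-game over $g$ has no $\alpha'$-PNE. This game has fewer than $4^{qL}$ copies of $g$, and all weights equal $\eta/L$.*

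*Proof.* Let $D=qL\ge2$ and $\Sigma=\{\sigma\in\{0,1\}^D:\sigma_1=1\}$. Introduce a *tree player* for each proper prefix $\tau$ of a word in $\Sigma$, including the empty prefix. The map $\tau\mapsto\tau10\cdots0$ is a bijection from the tree players to $\Sigma$. We call $\tau$ the *owner* of its image.

For each $\sigma\in\Sigma$ we build a chain of $D$ stages. Stage $\ell$ consists of $2^{\ell-1}$ new copies of the resources of the amplifier. It has $L$ *seats* for each group, hence $D$ input seats and $D$ output seats. The occupant of a seat chooses a strategy of that group and uses it in all copies of the stage. A player who occupies input or output seats chooses one bit, which applies to all her seats. The seats of the chain of $\sigma$ are filled as follows.

- The $i$-th input seat of stage $1$ goes to the tree player $\sigma_1\cdots\sigma_{i-1}$. If $\sigma_i=1$, the labels $0$ and $1$ are exchanged at this seat.
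- For each $\ell<D$, there are $D$ new players, each occupying one output seat of stage $\ell$ and one input seat of stage $\ell+1$.
- One output seat of stage $D$ goes to the owner of $\sigma$.
- Each remaining seat goes to a new player.

All players have weight $\eta/L$. There are $2^{D-1}(2^D-1)<4^D$ copies of $g$. Let $U$ be $\eta$ times the number of groups, so that no load exceeds $U$. A profile induces a state of the amplifier in each stage. At the current loads, a seat in stage $\ell$ contributes $2^{\ell-1}p(\cdot)$ to the costs of its occupant's strategies.

For large $L$ we have $\alpha'\omega(\eta/L)\le\beta$. By Lemma 1, it suffices to rule out a profile in which all players are $\beta$-content. Suppose there is one.

We claim that if all input seats of a stage $\ell$ show $v$, then so do all its output seats. The occupants of internal seats have no other seats, so the internal groups are $\beta$-content and (A2) applies. Consider the occupant of an output seat. All her other seats are input seats, and together they account for at most $2^\ell$ copies. For $\ell<D$ this holds by construction. For $\ell=D$ it holds because a tree player has at most one input seat in each of the $2^{D-1}$ chains, always in stage $1$. By (A1) and (A2), her cost for $1-v$ minus $\beta$ times her cost for $v$ exceeds
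$$2^{\ell-1}\cdot2\Gamma-2^\ell\,\Gamma=0.$$
She therefore plays $v$, which proves the claim.

Let $b(\tau)$ be the bit of tree player $\tau$. Put $v=1-b(\emptyset)$ and define recursively
$$\sigma_i=b(\sigma_1\cdots\sigma_{i-1})+v \pmod 2,\qquad i=1,\dots,D.$$
Then $\sigma\in\Sigma$, and all input seats of the first stage of its chain show $v$. By the claim, the owner $\tau$ of $\sigma$ has $b(\tau)=v$. But $\tau$ is followed by a $1$ in $\sigma$, so $b(\tau)\ne v$. This is a contradiction. ∎

The construction of an amplifier starts from a closed walk along which load leaves at much higher costs than it enters. An *$\eta$-walk* is a sequence $x^0=0,x^1,\dots,x^P=0$ in $\eta\mathbb Z^m_{\ge0}$ in which each step adds or subtracts some $\eta\mathbf 1_r$. The *entry cost* of an increasing step is the maximum of $c_r$ on its segment. The *exit cost* of a decreasing step is the minimum of $c_r$ on its segment.

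**Lemma 4.** *If $c$ has no $\alpha$-potential, then there are $\beta>\alpha$, $\eta>0$ and an $\eta$-walk whose total exit cost exceeds $\beta$ times its total entry cost.*

*Proof.* Give the segment from $x$ to $x+t\mathbf 1_r$ the length $\alpha I_r(x,t)$, and give its reverse the length $-I_r(x,t)$. Consider polygons made of such segments.

Suppose that no closed polygon through $0$ has negative length. Let $\Phi(x)$ be the infimum of the lengths of polygons from $0$ to $x$. It is finite, since all these polygons can be closed by one fixed polygon from $x$ to $0$. Appending a segment in either direction gives the two inequalities of Definition 2, a contradiction.

Hence there is a closed polygon through $0$ on which the integrals over the decreasing segments sum to more than $\alpha$ times those over the increasing segments. The same then holds for some $\beta>\alpha$. Round all corners down to $\eta\mathbb Z^m$ and subdivide the sides to obtain an $\eta$-walk. By uniform continuity, its total exit and entry costs converge to the two sums of integrals as $\eta\to0$. ∎

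Lemma 4 only compares totals. To make every single move profitable, we take many copies of the walk and let groups use different numbers of them.

**Lemma 5.** *Let $d_j,e_j$ be finitely many positive numbers with $\sum_jd_j>\beta\sum_je_j$. Then there are $M\in\mathbb N$, finitely many* bundles *$B$ with types $j(B)$ and sizes $n_B\in\mathbb N$, and a permutation $\varphi$ of the bundles such that the sizes of each type sum to $M$ and*
$$n_B\,d_{j(B)}>\beta\,n_{\varphi(B)}\,e_{j(\varphi(B))}\qquad\text{for all }B.\tag{1}$$

*Proof.* Choose $\beta'>\beta$ such that the numbers $f_j=\beta'e_j$ satisfy $\sum_jd_j>\sum_jf_j$ and $d_j\ne f_j$ for all $j$. A bundle of type $j$ and size $n$ has *price* $nf_j$ and *yield* $nd_j$. It suffices to find positive real sizes, summing to $1$ for each type, such that the yield of each bundle is at least the price of its successor. Indeed, (1) then holds, and it survives rational approximation and clearing denominators.

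Call $j$ *rising* if $d_j>f_j$ and *falling* otherwise. Put $\Delta_j=|d_j-f_j|$ and $\rho_j=\min(d_j,f_j)/\max(d_j,f_j)$. Let $k_j=\lfloor N\Delta_j\rfloor$ for rising $j$, and $k_j=\lfloor N\Delta_j\rfloor+1$ for falling $j$. Fix $N$ so large that all $k_j$ are positive and the sum of the $k_j$ over the rising types is at least their sum over the falling types.

Type $j$ receives $k_j$ identical chains of $\ell_j$ bundles each, with sizes
$$s_j,\ s_j\rho_j,\ \dots,\ s_j\rho_j^{\ell_j-1},\qquad\text{where }s_j=\frac{1-\rho_j}{k_j(1-\rho_j^{\ell_j})}.$$
The sizes of type $j$ sum to $1$. Order rising chains by increasing size and falling chains by decreasing size. Within a chain, each yield then equals the next price. The last yield of a rising chain and the first price of a falling chain are both given by
$$s_j\max(d_j,f_j)=\frac{\Delta_j}{k_j(1-\rho_j^{\ell_j})}.$$
For rising $j$ this exceeds $1/N$, whatever $\ell_j$ is. For falling $j$, fix $\ell_j$ so large that it is below $1/N$. Then make the rising chains so long that their first prices are below the last yields of all falling chains.

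Append each falling chain to a different rising chain, and close each resulting sequence into a cycle. Close each remaining rising chain on itself, which is possible because its last yield exceeds its first price. These cycles define $\varphi$. ∎

**Lemma 6.** *If $c$ has no $\alpha$-potential, then there are $\beta>\alpha$, a gadget with cost function $c^k$ for some $k$, and a periodic sequence of pure states $z^0,z^1,\dots$ with the following property. The state $z^{t+1}$ arises from $z^t$ by moving one group $h_t$ from a strategy $S_t$ to another strategy $S'_t$, and*
$$p(S_t,y)>\beta\,p(S'_t,y)\qquad\text{for all states }y\text{ on the segment }[z^t,z^{t+1}].\tag{2}$$

*Proof.* Take the walk from Lemma 4. It starts and ends at $0$ and stays nonnegative. Its steps can therefore be partitioned into pairs $j$, each consisting of an increasing step $a_j$ and a later decreasing step $b_j$ on the same resource $r_j$. Here step $i$ leads from $x^{i-1}$ to $x^i$, so
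$$x^i=\eta\sum_{j:\,a_j\le i<b_j}\mathbf 1_{r_j}.$$
Let $e_j$ and $d_j$ be the entry and exit costs of pair $j$, and apply Lemma 5.

The gadget has mass $\eta$ and one *batch* of $M$ copies of $c$ for each $\tau\in\{0,\dots,P-1\}$. For each batch and each $j$, partition the $M$ copies among the bundles of type $j$ according to their sizes. The strategy $(\tau,B)$ consists of resource $r_{j(B)}$ in each of the $n_B$ copies of batch $\tau$ assigned to $B$. Every group may use all these strategies.

Call $(\tau,B)$ *active at time $i$* if $a_{j(B)}\le(i-\tau)\bmod P<b_{j(B)}$. If one group is placed on each active pair $(\tau,B)$, then every copy in batch $\tau$ has load vector $x^{(i-\tau)\bmod P}$. Start with such a placement at time $0$.

From one time to the next, and for every bundle $B$, exactly one pair $(\tau,B)$ becomes inactive and exactly one becomes active. For each $B$ in turn, move the group on the expiring pair of $B$ to the newly active pair of $\varphi(B)$.

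In such a round, every copy of $c$ performs one step of the walk and is touched by exactly one move. During the move for $B$, the copies being left traverse step $b_{j(B)}$, and those being entered traverse step $a_{j(\varphi(B))}$. Throughout the move, the old strategy thus costs at least $n_Bd_{j(B)}$ and the new one at most $n_{\varphi(B)}e_{j(\varphi(B))}$. Now (1) gives (2).

The process never stops, so some pure state recurs. Repeat the part between two occurrences. ∎

We call this gadget the *engine*. To turn it into an amplifier, we add a clock that counts the engine's moves and closes one latch per move. The cost of starting or stopping the clock is independent of the number of latches, while the incentive on the output grows with that number.

**Lemma 7.** *If $c$ has no $\alpha$-potential, then there are $\beta>\alpha$, $k\in\mathbb N$ and $a\in\mathcal A$ such that there is a $\beta$-amplifier with cost function $c^k\oplus a$.*

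*Proof.* Take the engine from Lemma 6 and let $n$ be its number of groups. Put
$$\theta=2\beta,\qquad\lambda=4\beta(\beta+2),\qquad\kappa=\beta(1+\lambda).$$
Replicating all resources, with each strategy used in all replicas, multiplies the engine's costs by any desired integer. By compactness and periodicity, we may thus assume that its costs $p^{\rm e}$ satisfy
$$p^{\rm e}(S_t,y)>\beta\bigl(p^{\rm e}(S'_t,y)+1+\kappa\bigr)\qquad\text{for all }t\text{ and all }y\in[z^t,z^{t+1}].\tag{3}$$
Let $E$ bound $p^{\rm e}$ over all strategies and states, and put
$$K=4\beta(E+\kappa+2),\qquad Z=2\beta^2(1+nK),\qquad\Gamma=\beta(1+Z),$$
$$F=\beta+2\Gamma+1,\qquad T=\lceil\beta F+2\Gamma\rceil.$$

The amplifier has one input and one output. Its internal groups are the engine groups, a *clock*, and *latches* $0,\dots,T$. The clock is either *idle* or at one of the *positions* $0,\dots,T$. Each latch is either *open* or *closed*.

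Each strategy of each group receives one new private resource. Engine strategies keep their old resources as well. The cost of a private resource is a base cost plus conflict terms. The base cost is $\beta+1$ for a closed latch, $F$ for output $1$, and $1$ otherwise. A *conflict of strength $w$* between two strategies adds to the cost of each $w$ times the fraction on the other. The conflicts are as follows.

| Type | Strategies in conflict | Strength |
|---|---|---|
| (a) | input $1$ and the idle clock; input $0$ and each position | $Z$ |
| (b) | positions $t$ and $t'$ with $t'\ge t+2$ | $KZ\,\theta^{t'-t}$ |
| (c) | position $t$ and each strategy of an engine group that this group plays in neither $z^t$ nor $z^{t+1}$ | $K$ |
| (d) | position $t$ and the strategy $S'_t$ of $h_t$ | $\kappa$ |
| (e) | position $t$ and the open latch $s$, for $s\le t$ | $\lambda\theta^{t-s}$ |
| (f) | each closed latch and output $0$ | $1$ |

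The load of a private resource is $\eta$ times the corresponding fraction, so the new resources have a cost function in $\mathcal A$. Each input strategy costs at most $1+Z$, which gives (A1). For (A2), consider a state in which all internal groups are $\beta$-content.

**Case $v=0$.** The idle clock costs $1$ and each position costs more than $Z>\beta$, so the clock is idle. An open latch then costs $1$ and a closed latch at least $\beta+1$, so all latches are open. The output has $p(1)-\beta p(0)=F-\beta>2\Gamma$.

**Case $v=1$.** Let $u_t$ be the fraction of the clock at position $t$, and let $p_t$ be the cost of that position. Positions outside $\{0,\dots,T\}$ count as unused. We show in five steps that all latches are closed.

*Step 1: the clock is not idle.* Let $Q_t$ be the part of $p_t$ due to (b) and (e). Then $Q_t\le p_t\le1+nK+Q_t$. If no position $t\ge1$ is used, then $p_0\le1+nK+\lambda\le Z/\beta$. Otherwise, let $t\ge1$ be the largest used position. Then $Q_{t-1}\le Q_t/\theta$, and so
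$$p_t\le\beta p_{t-1}\le\beta(1+nK)+p_t/2.$$
This gives $p_t\le Z/\beta$. In either case, every strategy used by the clock costs at most $Z$. Being idle costs $1+Z$ and is therefore unused.

*Step 2: the clock is concentrated.* By Step 1 and (b),
$$\sum_{t':\,|t'-t|\ge2}u_{t'}\le\frac1K<\frac14\qquad\text{for every used position }t.\tag{4}$$
Hence some position $t$ has $u_t\ge1/4$. Fix it for the rest of the proof. By (4), no position other than $t-1$, $t$ and $t+1$ is used. For $s\le t$, latch $s$ costs more than $\lambda/4=\beta(\beta+2)$ when open and at most $\beta+2$ when closed. All these latches are thus entirely closed.

*Step 3: the engine lies on $[z^t,z^{t+1}]$.* Consider an engine group. If $t-1$ is unused, the group's strategy in $z^{t+1}$ has no conflict (c) with a used position. If $t-1$ is used, its strategy in $z^t$ can have such a conflict only with $t+1$, and $u_{t+1}\le1/K$ by (4). Either way, the group has a strategy of cost at most $E+\kappa+2=K/(4\beta)$.

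A strategy that the group plays in neither $z^t$ nor $z^{t+1}$ costs more than $K/4$ and is unused. So the state of the engine is $(1-\xi)z^t+\xi z^{t+1}$ for some $\xi\in[0,1]$, and
$$p_t=1+\kappa\xi.$$

*Step 4: position $t-1$ is unused.* Suppose $t\ge1$. We have $z^{t+1}\ne z^{t-1}$, since otherwise (2) would make each of $S_t$ and $S'_t$ more expensive than the other at $z^t$. Hence $h_t$ plays $S'_t$ in neither $z^{t-1}$ nor $z^t$. Moreover, at least a fraction $1-\xi$ of $h_{t-1}$ is on $S'_{t-1}$. Thus
$$p_{t-1}\ge1+\kappa(1-\xi)+K\xi>\beta(1+\kappa\xi)=\beta p_t.$$
The strict inequality is linear in $\xi$ and holds at $\xi=0$ and at $\xi=1$.

*Step 5: $t=T$.* Only $t$ and $t+1$ can be used, so the private resource of the strategy $S'_t$ of $h_t$ costs at most $1+\kappa$. By (3), group $h_t$ does not use $S_t$. Hence $\xi=1$ and $p_t=1+\kappa$. If $t<T$, the only conflict that can contribute to $p_{t+1}$ is the one with latch $t+1$. Then $\beta p_{t+1}\le\beta(1+\lambda)<p_t$, although $t$ is used. This is a contradiction.

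By Step 2, all $T+1$ latches are closed. The output therefore has $p(0)-\beta p(1)=T+2-\beta F>2\Gamma$. ∎

To finish the proof of Theorem 1, suppose that some $c\in\mathcal C$ has no $\alpha$-potential. The function $g=c^k\oplus a$ of Lemma 7 belongs to $\mathcal C$. Lemma 3, applied with any $\alpha'\in(\alpha,\beta)$, shows that $\mathcal C$ is not asymptotically $\alpha$-consistent. ∎

## 4 Resource graph games with indefinite Jacobians

The functions in $\mathcal A$ allowed us to reach the exact factor. To obtain some factor above $1$, much less is needed. Let $\mathcal J(\mathcal C)$ be the set of Jacobians of all functions in $\mathcal C$ at all load vectors.

**Theorem 2.** *Let $\mathcal C$ be a composition-closed set of continuously differentiable cost functions. Suppose that $u^\top Ju$ takes both positive and negative values as $J\in\mathcal J(\mathcal C)$ and the vector $u$ vary. Then $\mathcal C$ is asymptotically $1$-consistent if and only if every $J\in\mathcal J(\mathcal C)$ is symmetric.*

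For example, copies of the single function $(1+2x_2,\ 1+x_1)$ already fail to be asymptotically $1$-consistent.

*Proof.* A function with symmetric Jacobians on the orthant is a gradient, so sufficiency follows from Lemma 2. Now suppose that some Jacobian is not symmetric. By Lemma 3, it suffices to construct a $\beta$-amplifier with a cost function in $\mathcal C$ for some $\beta>1$.

Consider the convex cone generated by the matrices
$$H(J,u,w)=\begin{pmatrix}u^\top Ju&u^\top Jw\\ w^\top Ju&w^\top Jw\end{pmatrix},\qquad J\in\mathcal J(\mathcal C).$$
Taking $u$ and $w$ parallel and using both signs shows that the cone contains all symmetric $2\times2$ matrices. It also contains a matrix with $w^\top Ju>u^\top Jw$. Hence
$$\begin{pmatrix}0&0\\1&0\end{pmatrix}=\sum_l\mu_l\,H(J_l,u_l,w_l)$$
for finitely many $\mu_l\ge0$. After rescaling, all entries of $u_l$ and $w_l$ lie in $[-1,1]$. Put $C=\sum_l\mu_l\sum_r|(J_l)_{rr}|$ and fix an integer $q>3C$.

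Let $M_l$ be a random matrix with $2q$ columns and independent $\pm1$ entries. Its first $q$ columns, the input columns, have mean $u_l$. The other $q$ columns, the output columns, have mean $w_l$. By independence, $\sum_l\mu_l\,\mathbb E[M_l^\top J_lM_l]$ is the sum of two matrices. The first has ones in its lower left $q\times q$ block and zeros elsewhere. The second is diagonal, with entries of absolute value at most $C$. Since $q-C>2C$, their sum $Q$ satisfies
$$\min_{\substack{h\text{ output}\\ \xi_1=\dots=\xi_q=1}}(Q\xi)_h>2\max_{h\text{ input},\ \xi}|(Q\xi)_h|,\tag{5}$$
where $\xi$ ranges over $[-1,1]^{2q}$. Approximate the coefficients by rationals and clear denominators. This gives a finite list of pairs $(J,M)$, with repetitions, such that $Q=\sum M^\top JM$ satisfies (5).

The gadget has one group with strategies $0$ and $1$ for each column. For each pair $(J,M)$ in the list, where $J$ is the Jacobian of $c$ at $x$, take two copies of $c$. In the first copy, strategy $1$ of group $h$ uses the resources $r$ with $M_{rh}=1$, and strategy $0$ uses the others. In the second copy the roles are reversed. For each $r$, add $\lfloor x_r/\eta\rfloor$ internal groups whose only strategy consists of the two copies of $r$.

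Write $\xi_h=y_{h,1}-y_{h,0}$. The two copies have load vectors $x^\eta\pm\frac\eta2M\xi$, where $x^\eta$ does not depend on $\xi$ and tends to $x$ as $\eta\to0$. Summing over the list, group $h$ has
$$p(1)-p(0)=\eta\,(Q\xi)_h+o(\eta),$$
uniformly in $\xi$.

Fix a small $\eta$ and exchange the labels of the output strategies. Apply (5) to $\xi$ and to $-\xi$. We obtain numbers $G>2\Delta\ge0$ such that the inputs always have $|p(1)-p(0)|\le\Delta$, while the outputs have $p(1-v)-p(v)\ge G$ whenever all inputs use only $v$. Let $\bar p$ bound all costs. Then (A1) and (A2) hold with $\Gamma=\Delta+(\beta-1)\bar p$ for any $\beta>1$ with $3(\beta-1)\bar p<G-2\Delta$. ∎

## 5 Resource graph games with nearly symmetric affine costs

For $\gamma\ge0$, let $\mathcal A_\gamma$ be the set of functions $Ax+b$ with $A$ nonnegative, $b$ positive, and
$$\sum_s|a_{rs}-a_{sr}|\le\gamma\,a_{rr}\qquad\text{for all }r.$$
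This set is closed under composition. It contains $\mathcal A$ and the function of Example 2.

**Theorem 3.** *Every game with a cost function in $\mathcal A_\gamma$ has a $(1+\gamma)$-PNE, for arbitrary weights and loads. For $1\le\alpha<1+\gamma$, the set $\mathcal A_\gamma$ is not asymptotically $\alpha$-consistent.*

*Proof.* Write $A=A'+N$ with $a'_{rs}=\min(a_{rs},a_{sr})$. Then $A'$ is symmetric, $N$ is nonnegative with zero diagonal, and $N_{rs}+N_{sr}=|a_{rs}-a_{sr}|$. Let
$$\psi(s,t)=st+\tfrac12\max(s-t,0)^2.$$
Its partial derivatives are $\max(s,t)$ and $\min(s,t)$. With $x^i=w_i\mathbf 1_{S_i}$, define
$$\Psi=\tfrac12x^\top A'x+\tfrac12\sum_i(x^i)^\top A'x^i+b^\top x+\sum_{r\ne s}N_{rs}\,\psi(x_r,x_s).$$

Add player $i$ to the other players, and let $x$ be the resulting load vector. The first three terms form the exact potential for symmetric affine costs used in [11]. They increase by $(x^i)^\top(A'x+b)$. Raising first the second and then the first argument shows that $\psi(x_r,x_s)$ increases by at least $x^i_rx_s$ and by at most $x^i_rx_s+x^i_rx_r+x^i_sx_s$.

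The increase of $\Psi$ is therefore at least $\pi_i$ and at most
$$\pi_i+\sum_rx^i_rx_r\sum_s(N_{rs}+N_{sr})\le\pi_i+\gamma\sum_rx^i_r\,a_{rr}x_r\le(1+\gamma)\pi_i.$$
As in Lemma 2, a profile minimizing $\Psi$ is a $(1+\gamma)$-PNE.

For the lower bound, suppose that the function of Example 2 has an $\alpha$-potential $\Phi$. Comparing the two paths from $0$ to $(t,t)$ along the sides of the square gives
$$2t+(1+\gamma)t^2\le\Phi(t,t)-\Phi(0,0)\le\alpha\,(2t+t^2).$$
Letting $t\to\infty$ yields $\alpha\ge1+\gamma$. Theorem 1 completes the proof. ∎

## 6 Size of games without approximate equilibria

**Theorem 4.**

1. *For every cost function $c$ and all $U,\varepsilon>0$ there is $\zeta>0$ such that, for all sufficiently small $\delta$, every $(\delta,U)$-game with at most $e^{\zeta/\delta}$ copies of $c$ has a $(1+\varepsilon)$-PNE.*
2. *Let $\mathcal C$ satisfy the hypotheses of Theorem 1, or those of Theorem 2 with $\alpha=1$. If $\mathcal C$ is not asymptotically $\alpha$-consistent, then there are $g\in\mathcal C$, $\alpha'>\alpha$ and $U,\zeta'>0$ such that, for all sufficiently small $\delta$, some $(\delta,U)$-game with equal weights and at most $e^{\zeta'/\delta}$ copies of $g$ has no $\alpha'$-PNE.*

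*Proof.* For the second part, apply Lemma 3 with $L=\lceil\eta/\delta\rceil$ to the amplifier constructed in the respective proof.

For the first part, choose $\vartheta>0$ with $\omega(\vartheta)^3\le1+\varepsilon$. Put $\zeta=\vartheta^2/U$ and let $\delta\le\vartheta$. By Kakutani's fixed point theorem, there are mixed strategies, with expected load vector $x^*$, such that each player only uses strategies $S$ minimizing $c^k(S,x^*)$. Let the players draw from them independently.

The players who can use a given resource have total weight at most $U$, so their squared weights sum to at most $U\delta$. By Hoeffding's inequality [12], the load of that resource differs from its mean by more than $\vartheta$ with probability at most $2e^{-2\zeta/\delta}$. There are at most $me^{\zeta/\delta}$ resources. For small $\delta$, some outcome therefore has all loads within $\vartheta$ of $x^*$. In this outcome all players are $\omega(\vartheta)^2$-content, and by Lemma 1 it is a $(1+\varepsilon)$-PNE. ∎
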